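# CM-SGD: Differentially Private Decentralized SGD in Dynamic Networks without Smoothness

Claude

*Autonomous unpublished manuscript*

Decentralized learning over edge and IoT networks must cope with changing links, eavesdroppers, and losses that are neither convex nor smooth. Yuan et al. obtained the rate $O(1/\sqrt{Kn})$ under $\varepsilon$-differential privacy (DP) for $n$ nodes and $K$ rounds, assuming smooth losses and a large $\varepsilon$. We remove both restrictions with a cascade momentum algorithm (CM-SGD), which computes one subgradient per sample and protects the entire execution. For Lipschitz losses in dimension $d$, it finds a Goldstein $(\delta,\alpha)$-stationary point in

$$O\Big(\frac{1}{n\delta\alpha^3}\Big)+\tilde O\Big(\frac{d}{\sqrt n\,\varepsilon\delta\alpha^2}+\frac{\sqrt d}{(1-\rho)\delta\alpha^2}\Big)$$

rounds, where $1-\rho$ is the spectral gap. The term that leads as $\alpha\to0$ is free of the privacy budget, the dimension, and the topology. We prove that the privacy term is optimal in high dimension up to logarithms. Under approximate DP, the result improves the best single-pass bound known to us by a factor $\sqrt d$, even for one node.

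## 1. Introduction

In decentralized machine learning, $n$ workers train a common model by talking to their neighbors while their data stay local. The task is

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi).\tag{1}$$

When the workers are mobile devices, the links change over time and the messages can be overheard.

Yuan et al. [1] addressed these two issues with D-(DP)²SGD, which adds Laplace noise to each transmitted model. Their main theorem gives the nonprivate rate $O(1/\sqrt{Kn})$ for the squared gradient norm. It requires Lipschitz gradients, which excludes ReLU networks. It also requires $\varepsilon$ of order at least $\sqrt{dn}$, and its privacy proof concerns a single iteration.

The restriction on $\varepsilon$ can be lifted with large minibatches. Smoothness is harder to remove. A Lipschitz loss can be smoothed, but the resulting smoothness constant $L$ is large, and in the usual analysis it multiplies both the sampling noise and the privacy noise. Even on one machine, the best single-pass bound we know [16] exceeds the nonprivate complexity by a factor $\sqrt d$, however small the target error is.

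Our main theorem replaces $L$, in both noise terms, by a free parameter $\lambda\le L$ that sets the scale at which stationarity is measured. Taking $\lambda=L$ recovers the rate of [1] for every $\varepsilon>0$. Taking $\lambda$ small gives the nonsmooth result, whose privacy term we match with a lower bound.

In CM-SGD, each node keeps logarithmically many hidden momentum buffers, and neighboring buffers exchange momentum at random on a dyadic schedule. The resulting noise is correlated over time, and later gradients depend on it. We control this dependence through entropy: the gradient steps preserve volume, so the energy supplied by all the exchanges is bounded in terms of the entropy of the final state.

Section 2 reviews related work and Section 3 gives the model. The algorithm, the main results, and their proofs follow in Sections 4, 5, and 6. Section 7 concludes.

## 2. Related Work

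In this section the Lipschitz constant and the initial gap are set to one.

*2.1. Decentralized and Nonsmooth Stochastic Gradient Algorithms.* Lian et al. [2] proved linear speedup for decentralized SGD with smooth losses, and Koloskova et al. [3] treated changing topologies. Huang and Yuan [4] obtained nearly optimal smooth rates on time-varying networks using minibatches and repeated gossip. We use both devices.

For Lipschitz losses, Zhang et al. [5] initiated the complexity theory of Goldstein stationarity. Cutkosky et al. [6] reached the optimal stochastic complexity $O(\delta^{-1}\alpha^{-3})$, and Kornowski [7] showed that exact gradients do not improve this order. Lin et al. [8] connected Goldstein stationarity with randomized smoothing. Sahinoglu and Shahrampour [9] gave a nonprivate decentralized method. Our stationarity measure is a variant of that in [10]. Restarting a momentum method and averaging its gradients follows [6, 11].

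*2.2. Differentially Private Learning.* Private nonconvex learning without a trusted server is studied in [12–14], with smooth data-dependent losses. For Lipschitz losses on one machine under approximate DP, Zhang et al. [15] gave a zeroth-order method with sample complexity $\tilde O(d/(\delta\alpha^3)+d^{3/2}/(\varepsilon\delta\alpha^2))$. The closest work is by Kornowski, Liu, and Talwar [16], whose single-pass bound is

$$\tilde O\Big(\frac{\sqrt d}{\delta\alpha^3}+\frac{d}{\varepsilon\delta\alpha^2}\Big).\tag{2}$$

We divide both terms by $\sqrt d$. They also give a multipass method with $\tilde O(d/\alpha^2+d^{3/4}/(\varepsilon\delta^{1/2}\alpha^{3/2}))$ samples. It evaluates each sample many times, and its bound is incomparable with ours.

Our dyadic schedule comes from tree aggregation [17], which is used for optimization in [15, 16, 18]. Correlated noise for smooth losses is analyzed in [19]. Menart and Nikolov [20] give lower bounds for methods that privatize each minibatch separately, a class that does not contain CM-SGD. Our exchange step is the Lowe–Andersen thermostat of molecular simulation [21], and Lemma 11 is a form of the Clausius inequality. We have not seen these combined with a dyadic schedule to obtain privacy.

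## 3. System Model and Problem Description

There are $n$ nodes and $K$ rounds. In round $k$, each node may evaluate one subgradient on a fresh sample and send one vector to its neighbors in a graph $\mathcal G_k$. Neighbors are averaged with a symmetric doubly stochastic matrix $W_k$, such as the Metropolis matrix of [1]. The nodes have independent private randomness and a common public seed.

We make four assumptions.

1. *Unbiased estimation:* the samples are independent, and $\mathbb E_\xi\nabla F_i(x;\xi)=\nabla f_i(x)$ for almost every $x$.
2. *Bounded subgradient:* each $f_i$ is $G$-Lipschitz, and $\nabla F_i$ is measurable with $\|\nabla F_i(x;\xi)\|\le G$ everywhere.
3. *Bounded gap:* $f(0)-\inf f\le\Delta$.
4. *Mixing, as in [1]:* the $W_k$ are independent of each other and of all other randomness, and $\|\mathbb E[W_k^TW_k]-\mathbf 1\mathbf 1^T/n\|\le\rho<1$.

The *smooth setting* of [1] also assumes that each $\nabla f_i$ is $L$-Lipschitz and that $\nabla F_i(x;\xi)$ has variance at most $\sigma^2$.

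**Definition 1** (Differential privacy; see [12, 22]). Fix the seed, a node $i$, and any rule by which the rest of the network reacts to the earlier messages of $i$. Let $\mathcal A(D)$ be the list of all messages that $i$ sends when its samples are $D$. The algorithm is $(\varepsilon,\delta_0)$-DP if in every such case

$$\mathbb P[\mathcal A(D)\in\mathcal S]\le e^\varepsilon\,\mathbb P[\mathcal A(D')\in\mathcal S]+\delta_0$$

for all events $\mathcal S$ and all $D,D'$ differing in one sample. It is $\varepsilon$-DP if $\delta_0=0$.

**Definition 2** (Stationarity; see [5, 10]). Let $\|\nabla f(x)\|_r$ be the distance from $0$ to the closed convex hull of the gradients of $f$ at points within distance $r$ of $x$. The point $x$ is $(\delta,\alpha)$-stationary if $\|\nabla f(x)\|_\delta\le\alpha$. For $\lambda>0$, put

$$\mathcal M_\lambda(x)=\inf_{r>0}\big\{\|\nabla f(x)\|_r^2+\lambda^2r^2\big\}.$$

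Always $\mathcal M_\lambda\le G^2$. If $\mathcal M_{\alpha/\delta}(x)<\alpha^2$, then $x$ is $(\delta,\alpha)$-stationary. In the smooth setting, $\|\nabla f(x)\|\le\|\nabla f(x)\|_r+Lr$, so $\|\nabla f(x)\|^2\le2\mathcal M_L(x)$.

**Definition 3** (Noise; a radial form of the Huber noise in [23]). The distribution $\mathcal N_R$ on $\mathbb R^d$ has density proportional to $e^{-\phi(\|z\|)}$, where $\phi(r)=r^2/2$ for $r\le R$ and $\phi(r)=Rr-R^2/2$ for $r>R$. Its log-density is $R$-Lipschitz, and $\mathcal N_\infty=N(0,I)$.

For $s>0$, let $f^s(x)=\mathbb Ef(x+sU)$, with $U$ uniform in the unit ball. Let $L_s$, $\sigma_s^2$, and $\Delta_s$ bound, respectively, the Lipschitz constant of $\nabla f^s$, the variance of $\nabla F_i(x+sU;\xi)$, and $f^s(0)-\inf f^s$. Table 1 gives valid values, which are verified in Lemma 9.

*Table 1: Constants of the smoothed problem.*

| Setting | $L_s$ | $\sigma_s$ | $\Delta_s$ |
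|---|---|---|---|
| General | $2\sqrt d\,G/s$ | $G$ | $\Delta+Gs$ |
| Smooth | $L$ | $\sigma+Ls$ | $\Delta+Ls^2/2$ |

Throughout, $c$ and $C$ are positive absolute constants, and $\tilde O$ hides logarithms of the parameters.

## 4. Algorithm

The inputs are $s>0$, $\lambda\in(0,L_s]$, and $\beta\in(0,1/2]$. Set

$$T=\lceil 8L_s/\lambda\rceil,\qquad J=\lceil\log_2T\rceil\ge3,\qquad \gamma=\frac1{\lambda T^2}.$$

Node $i$ keeps a model $x_i$ and buffers $v_i^0,\dots,v_i^J\in\mathbb R^d$. The buffers have masses $m_0=1$ and $m_1=\dots=m_J=1/J$. For $1\le j\le J$, let

$$\theta_j=\frac{m_j}{m_{j-1}+m_j},\qquad \mu_j=m_{j-1}\theta_j\ge\frac1{2J}.$$

The privacy parameters are

$$R=4\sqrt{d+\ln(4nK/\beta)},\qquad \nu=6J^2R\sqrt d\,G/\varepsilon\tag{3}$$

for $\varepsilon$-DP, and

$$R=\infty,\qquad \nu=6J^{3/2}G\sqrt{d\ln(2/\delta_0)}/\varepsilon\tag{4}$$

for $(\varepsilon,\delta_0)$-DP. The gossip length, batch size, and noise scale are

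$$\tau=\Big\lceil\frac{2}{1-\rho}\ln\Big(2+\frac{12n^2K\sqrt d\,(G+\nu)}{\lambda s\beta}\Big)\Big\rceil,$$

$$b=\Big\lceil\max\Big\{\tau,\ \frac{\sigma_s}{T}\sqrt{\frac{K}{n\lambda\Delta_s}},\ \frac1T\Big(\frac{\nu^2K}{n\lambda\Delta_s}\Big)^{1/3}\Big\}\Big\rceil,\qquad \varsigma=\frac{\nu}{b\sqrt{Jd}}.\tag{5}$$

**Algorithm 1: CM-SGD.** Start from $x_i=0$ and run $N=\lfloor K/(2Tb)\rfloor$ epochs. An epoch performs (i), then (ii)–(v) for $t=1,\dots,T$, and then (vi). Each $z$ below is a fresh private draw from $\mathcal N_R$.

(i) *Reset.* Every node adds to its model the same vector, drawn from $N(0,\gamma^2\varsigma^2I/n)$ using the seed. Node $i$ sets $v_i^j=\varsigma\sqrt{m_j}\,z$ for each $j$.

(ii) *Exchange.* For $j=J,J-1,\dots,1$ in this order, if $2^{j-1}$ divides $t$, node $i$ performs the level-$j$ exchange
$$S=v_i^{j-1}+v_i^j,\qquad \eta=\varsigma\sqrt{\mu_j}\,z,\qquad v_i^j\leftarrow\theta_jS+\eta,\qquad v_i^{j-1}\leftarrow(1-\theta_j)S-\eta.$$

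(iii) *Compute gradient.* Node $i$ lets $g_i$ be the mean of $\nabla F_i(x_i+sU;\xi)$ over $b$ fresh pairs $(U,\xi)$.

(iv) *Update.* Node $i$ sets $v_i^0\leftarrow v_i^0+g_i$ and then $x_i\leftarrow x_i-\gamma v_i^0$.

(v) *Communication.* For $\tau$ rounds, the nodes replace $X=[x_1,\dots,x_n]$ by $XW_k$.

(vi) *Restart.* The seed gives a uniform $t^*\in\{1,\dots,T\}$. Every node returns to the model it had after step $t^*$.

The output $\hat x$ is the average model at the start of a uniformly random epoch, before its reset. If $N=0$, the output is $0$.

A step takes $b+\tau\le2b$ rounds, so the algorithm ends within $K$ rounds. Only models are transmitted. In one epoch a node draws at most $J+1+2T\le3T$ private noise vectors.

## 5. Main Results

**Theorem 4.** *With (3), CM-SGD is $\varepsilon$-DP for every $\varepsilon>0$. With (4), it is $(\varepsilon,\delta_0)$-DP for all $\varepsilon,\delta_0\in(0,1)$.*

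**Theorem 5.** *Under Assumptions 1–4, with either (3) or (4), and for every $\lambda\in(0,L_s]$,*

$$\mathbb E\,\mathcal M_\lambda(\hat x)\le C\left[\sigma_s\sqrt{\frac{\lambda\Delta_s}{nK}}+\Big(\frac{\lambda\Delta_s\nu}{\sqrt n\,K}\Big)^{2/3}+\frac{L_s\Delta_s\tau}{K}\right]+2\lambda^2s^2+\beta G^2.\tag{6}$$

The smoothness constant enters the two noise terms only through the logarithm $J$. This gives the nonsmooth result.

**Corollary 6.** *Let $\alpha\le G$ and $\delta\le\Delta/G$. With suitable inputs, CM-SGD is $\varepsilon$-DP and returns a $(\delta,\alpha)$-stationary point with probability at least $9/10$ after*

$$K=O\Big(\frac{\Delta G^2}{n\delta\alpha^3}\Big)+\tilde O\Big(\frac{\Delta Gd}{\sqrt n\,\varepsilon\delta\alpha^2}+\frac{\Delta G\sqrt d}{(1-\rho)\delta\alpha^2}\Big)\tag{7}$$

*rounds. Under $(\varepsilon,\delta_0)$-DP with $\varepsilon<1$, the factor $d$ in the second term becomes $\sqrt d$.*

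For $n=1$ and $\Delta=G=1$, the approximate-DP bound is $O(1/(\delta\alpha^3))+\tilde O(\sqrt d/(\varepsilon\delta\alpha^2))$, which improves (2).

**Corollary 7.** *In the smooth setting, for every $\varepsilon>0$ and suitable inputs, CM-SGD is $\varepsilon$-DP and*

$$\mathbb E\|\nabla f(\hat x)\|^2=O\Big(\sigma\sqrt{\frac{L\Delta}{nK}}\Big)+\tilde O\Big(\Big(\frac{L\Delta Gd}{\sqrt n\,\varepsilon K}\Big)^{2/3}+\frac{L\Delta}{(1-\rho)K}\Big).$$

For large $K$ this is the rate of [1, Corollary 6], without its condition on $\varepsilon$. This special case can also be obtained by plain minibatching. The cascade matters when $\lambda\ll L_s$.

For the lower bound, a sample is any $G$-Lipschitz $C^1$ function. Each node holds $K$ samples and makes at most $Q$ queries for their values and gradients. It may reuse samples and keep its query points secret. The nodes may exchange arbitrary messages for any finite number of rounds, and the output may depend on all their final states.

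**Theorem 8.** *Let $n\ge2$, $\delta\le\Delta/G$, and*

$$\alpha\le c\min\Big\{\frac{G}{\sqrt n},\frac{G^2\delta}{\Delta}\Big\},\qquad d\ge\frac{C\Delta}{\delta\alpha}\ln\frac{nQ\Delta}{\delta\alpha}.$$

*Suppose an $\varepsilon$-DP algorithm returns a $(\delta,\alpha)$-stationary point with probability at least $9/10$ on every instance satisfying Assumptions 1–3. Then, on any network,*

$$K\ge c\,\frac{\Delta Gd}{\sqrt n\,\varepsilon\delta\alpha^2}.$$

If also $d\ge\varepsilon G/(\sqrt n\,\alpha)+n\varepsilon^2/(1-\rho)^2$, the privacy term is the largest in (7). The whole bound is then optimal up to logarithms.

## 6. Result Analysis

### 6.1. Privacy Analysis

*Proof of Theorem 4.* Fix a node $i$, the seed, the rule followed by the rest of the network, and the vectors $U$ of node $i$. Suppose that the sample in which $D$ and $D'$ differ is used in step $t$ of some epoch. Condition on all noise that $i$ draws before that step. The two runs agree until then, and their gradients in step $t$ satisfy $g_i'=g_i+u$ for a fixed $u$ with $\|u\|\le2G/b$.

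We shift the remaining noise in the run on $D'$ so that its messages equal those of the run on $D$. First add $u$ to $\eta$ in the level-1 exchange of step $t$. After the update, $v_i^0$ is the same in both runs, and the only difference is an extra $u$ in $v_i^1$.

Suppose later that the only difference is an extra $u$ in a buffer $l\ge1$. Only exchanges at levels $j\in\{l,l+1\}$ involve that buffer. In such an exchange, add $(1-\theta_j)u$ to $\eta$. Afterwards the only difference is an extra $u$ in buffer $j$. By induction, all later models, gradients, and messages agree. The next reset erases the difference.

At most two exchanges are shifted at each level. Indeed, $u$ enters buffer $l<J$ in a level-$l$ exchange. One of the next two level-$l$ exchanges is preceded in its step by a level-$(l+1)$ exchange, which moves $u$ onward. At level $J$, the whole epoch has at most $T/2^{J-1}\le2$ exchanges.

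Thus at most $2J$ vectors $z$ are shifted, each by a fixed vector of norm at most

$$\frac{2G}{b}\cdot\frac{\sqrt{2J}}{\varsigma}=\frac{2\sqrt2\,J\sqrt d\,G}{\nu}.$$

Under (3), their joint log-density changes by at most $4\sqrt2J^2R\sqrt d\,G/\nu\le\varepsilon$. Under (4), the whole shift has norm at most $4J^{3/2}\sqrt d\,G/\nu<\varepsilon/\sqrt{2\ln(1.25/\delta_0)}$. A standard Gaussian and its shift by such a vector are $(\varepsilon,\delta_0)$-indistinguishable [22, Theorem A.1]. Removing the conditioning completes the proof. ∎

### 6.2. Convergence Rate Analysis

We first reduce the algorithm to a single recursion for the network averages.

**Lemma 9.** *The total variation distance between $x+sU$ and $x'+sU$ is at most $\sqrt d\,\|x-x'\|/s$. The values in Table 1 are valid.*

*Proof.* Let $\omega_d$ be the volume of the unit ball. Slicing parallel to $x-x'$ bounds the distance by $(\omega_{d-1}/\omega_d)\|x-x'\|/s$, and $\omega_{d-1}/\omega_d\le\sqrt d$. Since $\nabla f^s(x)=\mathbb E\nabla f(x+sU)$, both values of $L_s$ follow. The variance is at most $G^2$ in general and at most $\sigma^2+L^2s^2$ in the smooth setting. Finally, $\inf f^s\ge\inf f$, while $f^s(0)-f(0)$ is at most $Gs$ or $Ls^2/2$, respectively. ∎

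The *ideal run* is Algorithm 1 with two changes: every $z$ is standard Gaussian, and step (iii) uses the network average $\bar x$ in place of $x_i$.

**Lemma 10.** *The outputs of Algorithm 1 and of the ideal run are within total variation distance $\beta$.*

*Proof.* Under (3), $e^{-\phi(\|z\|)}\ge e^{-\|z\|^2/2}$, with equality for $\|z\|\le R$. For $\|z\|>R$, we have $\phi(\|z\|)\ge R^2/4+R\|z\|_1/(4\sqrt d)$. Hence the distance from $\mathcal N_R$ to $N(0,I)$ is at most

$$(2\pi)^{-d/2}\int_{\|z\|>R}e^{-\phi(\|z\|)}dz\le e^{-R^2/4}\Big(\frac{8\sqrt d}{R\sqrt{2\pi}}\Big)^d\le\frac{\beta}{4nK}.$$

There are at most $2nK$ draws, so making them Gaussian costs at most $\beta/2$. Under (4) it costs nothing.

Now consider the algorithm with Gaussian noise. For two neighboring buffers, put $w=v^j-\theta_jS$. Then

$$\frac{\|v^{j-1}\|^2}{m_{j-1}}+\frac{\|v^j\|^2}{m_j}=\frac{\|S\|^2}{m_{j-1}+m_j}+\frac{\|w\|^2}{\mu_j}.\tag{8}$$

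An exchange keeps $S$ and replaces $w$ by $\eta$. It therefore increases $(\sum_j\|v_i^j\|^2/m_j)^{1/2}$ by at most $\varsigma\|z\|$. An update increases this norm by at most $G$. Counting the reset as well, we get $\mathbb E\|v_i^0\|\le T(G+3\varsigma\sqrt d)$, and so $\gamma\sum_i\mathbb E\|v_i^0\|\le3n(G+\nu)/\lambda$.

Let $Y=\|X-\bar x\mathbf 1^T\|_F$. By Assumption 4, one step gives

$$\mathbb EY_{\rm new}\le\rho^{\tau/2}\big(\mathbb EY+3n(G+\nu)/\lambda\big).$$

A reset leaves $Y$ unchanged, and a restart selects an earlier value using an independent index. Since $\rho^{\tau/2}\le1/2$, induction gives $\mathbb EY\le6n(G+\nu)\rho^{\tau/2}/\lambda$ whenever gradients are computed.

Couple each query point $x_i+sU$ maximally with $\bar x+sU$, until the first disagreement. There are at most $nK$ queries. By Lemma 9 and the choice of $\tau$, a disagreement has probability at most

$$6n^2K\sqrt d\,(G+\nu)\rho^{\tau/2}/(\lambda s)\le\beta/2.\qquad ∎$$

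Consider one epoch of the ideal run, conditioned on its past, and let $y$ be its starting average. Write $x_t$ and $v_t^j$ for the network averages after step $t$, with $t=0$ denoting the reset. Put

$$\vartheta=\varsigma^2/n,\qquad V=\sigma_s^2/(nb).$$

Initially, $x_0\sim N(y,\gamma^2\vartheta I)$ and $v_0^j\sim N(0,\vartheta m_jI)$ are independent. Gossip preserves averages and the exchanges are linear. The averages therefore follow (ii) and (iv), with $\eta\sim N(0,\vartheta\mu_jI)$ and with a gradient $g_t$ of conditional mean $\nabla_t=\nabla f^s(x_{t-1})$ and variance at most $V$. Define

$$\mathcal K_t=\sum_{j=0}^J\frac{\|v_t^j\|^2}{2m_j},\qquad \bar{\mathcal K}=\frac1T\sum_{t=1}^T\mathbb E\mathcal K_t,\qquad \varrho=\max_{0\le t\le T}\|x_t-y\|.$$

Since $x_t=x_0-\gamma\sum_{l=1}^tv_l^0$, the Cauchy–Schwarz inequality gives

$$\mathbb E\varrho^2\le2\gamma^2d\vartheta+4\gamma^2T^2\bar{\mathcal K}.\tag{9}$$

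Let $\mathcal H_t$ be the total change of $\mathcal K$ caused by the exchanges in steps $1,\dots,t$. Bounding each exchange separately would give a term of order $Td\vartheta$. The next lemma replaces $T$ by a logarithm.

**Lemma 11.** *For $1\le t\le T$,*

$$\mathbb E\mathcal H_t\le\frac12\mathbb E\mathcal K_t+\frac18\bar{\mathcal K}+d\vartheta\Big(\ln(4T)+\frac{(J+1)(\ln2-1)}2\Big).$$

*Proof.* Condition on all pairs $(U,\xi)$ of the epoch, which are independent of the noise. Each $g_t$ is then a fixed bounded measurable function of $x_{t-1}$. Let $Z=(x,v^0,\dots,v^J)$ be the state, and let Ent denote differential entropy. For a random vector $\zeta\in\mathbb R^d$, a point $p$, and $a>0$, nonnegativity of relative entropy gives

$$\operatorname{Ent}(\zeta)\le\frac d2\ln(2\pi a)+\frac{\mathbb E\|\zeta-p\|^2}{2a}.\tag{10}$$

All second moments are finite, so no entropy below is $+\infty$. The initial entropy is finite, and the following argument shows inductively that it stays finite.

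The update consists of the maps $(x,v^0)\mapsto(x,v^0+g_t(x))$ and $(x,v^0)\mapsto(x-\gamma v^0,v^0)$. Both are bijections that preserve Lebesgue measure, by Fubini's theorem. They leave $\operatorname{Ent}(Z)$ unchanged.

For a level-$j$ exchange, change coordinates from $(v^{j-1},v^j)$ to $(S,w)$. This map has determinant one. The exchange replaces $w$ by the independent vector $\eta$ and keeps the other coordinates. By subadditivity of entropy and (10) with $p=0$ and $a=\vartheta\mu_j$, the change in $\operatorname{Ent}(Z)$ is at least

$$\operatorname{Ent}(\eta)-\operatorname{Ent}(w)\ge\frac d2-\frac{\mathbb E\|w\|^2}{2\vartheta\mu_j}=\frac1\vartheta\,\mathbb E\,\frac{\|\eta\|^2-\|w\|^2}{2\mu_j}.$$

By (8), the last expectation is the expected change of $\mathcal K$. Summing over the exchanges yields

$$\mathbb E\mathcal H_t\le\vartheta\big(\operatorname{Ent}(Z_t)-\operatorname{Ent}(Z_0)\big).$$

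Bound $\operatorname{Ent}(Z_t)$ by the sum of the entropies of its blocks. Apply (10) to $v_t^j$ with $p=0$ and $a=2\vartheta m_j$, and to $x_t$ with $p=y$ and $a=16T^2\gamma^2\vartheta$. Subtracting the Gaussian entropy of $Z_0$, we obtain

$$\mathbb E\mathcal H_t\le\frac{(J+1)d\vartheta}{2}(\ln2-1)+\frac12\mathbb E\mathcal K_t+d\vartheta\Big(\ln(4T)-\frac12\Big)+\frac{\mathbb E\varrho^2}{32T^2\gamma^2}.$$

This inequality is linear in the expectations, so it remains true after averaging over the pairs $(U,\xi)$. By (9), its last term is then at most $d\vartheta/2+\bar{\mathcal K}/8$. ∎

**Lemma 12.** *Let $y^+=x_{t^*}$ be the starting average of the next epoch. Then*

$$\bar{\mathcal K}\le\frac4\gamma\big(f^s(y)-\mathbb Ef^s(y^+)\big)+2TV+8Jd\vartheta.$$

*Proof.* We follow the energy $f^s(x)/\gamma+\mathcal K$. In update $t$, its first part changes by at most $-\langle\nabla_t,v_t^0\rangle+L_s\gamma\|v_t^0\|^2/2$. Its second part changes by exactly $\langle g_t,v_t^0\rangle-\|g_t\|^2/2$.

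The vector $v_t^0-g_t$ is determined before the samples of step $t$ are drawn. Hence $\mathbb E\langle g_t-\nabla_t,v_t^0\rangle=\mathbb E\|g_t-\nabla_t\|^2$. Also $\mathbb E\|g_t\|^2\ge\mathbb E\|g_t-\nabla_t\|^2$. The expected change in the update is therefore at most $V/2+L_s\gamma\,\mathbb E\mathcal K_t$.

We have $L_s\gamma T\le1/8$. The expected energy after the reset is thus at most $f^s(y)/\gamma+d\vartheta/16+(J+1)d\vartheta/2$, and

$$\frac{\mathbb Ef^s(x_t)}\gamma+\mathbb E\mathcal K_t\le\frac{f^s(y)}\gamma+\frac{d\vartheta}{16}+\frac{(J+1)d\vartheta}2+\frac{TV}2+\frac{\bar{\mathcal K}}8+\mathbb E\mathcal H_t.$$

Insert Lemma 11 and average over $t=1,\dots,T$. This gives

$$\frac{\bar{\mathcal K}}4\le\frac{f^s(y)-\mathbb Ef^s(y^+)}\gamma+\frac{TV}2+d\vartheta\Big(\frac1{16}+\frac{(J+1)\ln2}2+\ln(4T)\Big).$$

The last bracket is at most $2J$, because $T\le2^J$ and $J\ge3$. ∎

*Proof of Theorem 5.* Suppose first that $N\ge1$, and consider an epoch of the ideal run. Exchanges preserve the total momentum $P_t=\sum_jv_t^j$. Hence

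$$A_t:=\sum_{l=1}^t\nabla_l=P_t-P_0-\sum_{l=1}^t(g_l-\nabla_l).$$

The masses sum to 2, so $\|P_t\|^2\le4\mathcal K_t$ and $\mathbb E\|P_0\|^2=2d\vartheta$. The last sum is a martingale with second moment at most $TV$. Therefore $\bar A=\frac{2}{T(T+1)}\sum_{t=1}^TA_t$ satisfies

$$\mathbb E\|\bar A\|^2\le\frac{12}{T^2}\big(4\bar{\mathcal K}+2d\vartheta+TV\big).$$

The vector $\bar A$ is a convex combination of gradients of $f^s$ within distance $\varrho$ of $y$. Each of these is an average of gradients of $f$ within a further distance $s$. Thus $\mathcal M_\lambda(y)\le\|\bar A\|^2+\lambda^2(\varrho+s)^2$. Using (9) and $\lambda\gamma=T^{-2}$,

$$\mathbb E\mathcal M_\lambda(y)\le\frac C{T^2}\big(\bar{\mathcal K}+d\vartheta+TV\big)+2\lambda^2s^2.$$

Apply Lemma 12 and average over the epochs. The function values telescope. Since $N\ge K/(4Tb)$ and $Jd\vartheta=\nu^2/(nb^2)$, the ideal output satisfies

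$$\mathbb E\mathcal M_\lambda(\hat x)\le C\Big(\frac{\lambda\Delta_sTb}{K}+\frac{\sigma_s^2}{nTb}+\frac{\nu^2}{nT^2b^2}\Big)+2\lambda^2s^2.\tag{11}$$

If $N=0$, let $a$ be the shortest vector in the convex hull of the gradients of $f^s$ on the ball of radius $r=\sqrt{\Delta_s/\lambda}$ about $0$. Moving distance $r$ in direction $-a$ lowers $f^s$ by at least $r\|a\|$, so $\|a\|\le\Delta_s/r$. Hence $\mathcal M_\lambda(0)\le3\lambda\Delta_s+2\lambda^2s^2$. Since $K<2Tb$, (11) holds in this case too.

Substitute (5) into (11) and use $\lambda T\le9L_s$. Finally, Lemma 10 and $\mathcal M_\lambda\le G^2$ add at most $\beta G^2$ for the actual output. ∎

*Proof of Corollary 6.* Take $\lambda=\alpha/\delta$, $s=\delta/10$, and $\beta=\alpha^2/(50G^2)$. Table 1 gives $L_s=20\sqrt d\,G/\delta\ge\lambda$, $\sigma_s=G$, and $\Delta_s\le2\Delta$. The last two terms of (6) equal $\alpha^2/50$ each. The other three are each at most $\alpha^2/50$ when

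$$K\ge C\Big(\frac{\Delta G^2}{n\delta\alpha^3}+\frac{\Delta\nu}{\sqrt n\,\delta\alpha^2}+\frac{\Delta G\sqrt d\,\tau}{\delta\alpha^2}\Big).$$

Markov's inequality then gives $\mathcal M_\lambda(\hat x)<\alpha^2$ with probability at least $9/10$. Inserting $\nu$ and $\tau$, which grow at most logarithmically with $K$, proves the claim. ∎

*Proof of Corollary 7.* Take $\lambda=L$, $s=\sqrt{\Delta/(LK)}$, and $\beta=\min\{1/2,L\Delta/(G^2K)\}$. Then $\Delta_s\le2\Delta$ and $\sigma_s=\sigma+\sqrt{L\Delta/K}$. Substitute these into (6) and use $\|\nabla f\|^2\le2\mathcal M_L$. ∎

### 6.3. Lower Bound Analysis

We build a chain of $M$ stages with hidden directions, as in [24], and divide it between two groups of nodes, as in [25]. Passing a stage requires a key with $\Omega(d)$ coordinates. The key is shared additively among the first group and appears only in rare samples. Group privacy, used as in packing arguments [26], limits what the second group can learn about the keys. Symbols introduced here are local to this subsection.

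**The hard function.** Let $d_1=\lfloor d/(2M)\rfloor$, $d_2=d-Md_1\ge d/2$, and $r=1/400$. Write $x=(z_1,\dots,z_M,w)$ with $z_j\in\mathbb R^{d_1}$ and $w\in\mathbb R^{d_2}$. For unit vectors $u_j$, put

$$\psi(z)=\sqrt{1+\|z\|^2},\qquad y_j=\langle u_j,z_j\rangle/\psi(z_j).$$

Fix the following auxiliary functions.

- $\omega$ is smooth and nondecreasing, with $\omega=0$ on $(-\infty,1/4]$ and $\omega=\pi/2$ on $[1/2,\infty)$.
- $\chi$ is smooth and nonincreasing, with $\chi=1$ on $[0,2]$ and $\chi=0$ on $[3,\infty)$.
- $\kappa:\mathbb R^{d_2}\to\mathbb R^{d_2}$ is radial. Its profile is smooth, concave, the identity on $[0,1]$, and constant beyond 2. Thus $\|\kappa\|\le2$ and $\|D\kappa\|\le1$.
- $\Lambda(w)=\|w\|^2/2$ for $\|w\|\le1$, and $\Lambda(w)=\|w\|-1/2$ otherwise.

Set $C_1=(1+2\max|\chi'|/r)/r$. Let $h$ be smooth and nondecreasing, zero on $(-\infty,1/8]$, with $h'\ge2+2(C_1+2)\max|\omega'|$ on $[1/4,1/2]$.

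Consider $M$ independent trials with success probabilities $\sin^2\omega(y_j)$. Let $\pi_j(x)$ be the probability that trial $j$ is the last success, and let $\pi_0(x)$ be the probability of no success. For keys $a=(a_0,\dots,a_{M-1})$, let $\hat a_j$ be a point nearest to $a_j$ in a fixed maximal $r$-separated subset of $\mathbb R^{d_2}$. Thus $\|\hat a_j-a_j\|\le r$. Define

$$\Phi_0=\sum_{j=1}^M\big(\psi(z_j)-h(y_j)\big)+C_1\Lambda(w),\qquad \Psi_a=-C_1\sum_{j=0}^{M-1}\pi_j\langle a_j,\kappa(w)\rangle,$$

$$\Gamma=-2\sum_{j=0}^{M-1}\pi_j\,\chi(\|w-\hat a_j\|/r)\,y_{j+1},\qquad \Phi=\Phi_0+\Psi_a+\Gamma.$$

**Lemma 13.** *Suppose that all $\|a_j\|\le1/2$. For an absolute constant $C_2$:*

(a) *$\|\nabla\Psi_a\|,\|\nabla\Gamma\|\le C_2$, $\|\nabla\Phi_0\|\le C_2\sqrt M$, $\nabla\Phi$ is $C_2$-Lipschitz, and $\Phi(0)-\inf\Phi\le C_2M$.*

(b) *If $\|\nabla\Phi(x)\|<1/4$, then $y_M>1/2$.*

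*Proof.* (a) Put $\omega_j=\omega(y_j)$ and $e=\bigotimes_j(\cos\omega_j,\sin\omega_j)$. The squared entries of this unit vector are the probabilities of the outcomes of the trials. Any sum $\sum_j\pi_j\varphi_j$ therefore equals $\langle e,Be\rangle$, where $B$ is diagonal with entries among the $\varphi_j$.

As functions of the angles, the vectors $e$, $\partial_je$, and $\partial_j\partial_le$ for $j<l$ are orthonormal, and $\partial_j^2e=-e$. The first and second derivatives of $e$ along a unit direction thus have norms at most $1$ and $\sqrt3$. Each angle depends on its own block $z_j$ and has bounded first and second derivatives. So these two directional derivatives of $e$ are also $O(1)$ with respect to $x$.

By the product rule, $\Psi_a$ and $\Gamma$ have values, gradients, and Hessians of norm $O(1)$. The remaining claims follow because $\Phi_0$ is separable over the blocks, $\psi\ge\psi(0)$, $\Lambda\ge0$, and $|y_j|<1$.

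(b) Let $p=z_j/\psi(z_j)$ and $c_j=-\partial\Phi/\partial y_j$. Then

$$\nabla_{z_j}\Phi=p-\ell(u_j-y_jp),\qquad \ell=c_j/\psi(z_j).$$

We first show that

$$c_j\ge2\ \text{ and }\ y_j\le1/2\quad\Longrightarrow\quad\|\nabla_{z_j}\Phi\|\ge1/4.\tag{12}$$

The component along $u_j$ is $y_j-\ell(1-y_j^2)$. It is at most $-1/4$ if $y_j\le-1/2$, or if $|y_j|\le1/2$ and $\ell\ge1$. In the remaining case, $\psi(z_j)>2$ and $\|p\|^2>3/4$. The gradient then has norm at least $\sqrt3/2-\ell$, and its component orthogonal to $p$ has norm at least $\ell\sqrt{2/3}$. One of these exceeds $1/4$, which proves (12).

Now let $\|\nabla\Phi(x)\|<1/4$. The diagonal matrix representing $\Psi_a+\Gamma$ has norm at most $C_1+2$. If $y_j\in[1/4,1/2]$, then $c_j\ge h'(y_j)-2(C_1+2)|\omega'(y_j)|\ge2$, contradicting (12). So every trial is deterministic near $x$, and $\pi_l=1$ there for some $l$.

Suppose $l<M$. The vector $\nabla\Lambda(w)-D\kappa(w)^Ta_l$ equals $w-a_l$ if $\|w\|\le1$, and has norm at least $1/2$ otherwise. Also $\|\nabla_w\Gamma\|\le2\max|\chi'|/r$. The choice of $C_1$ therefore forces $\|w-a_l\|<r$. Then $\chi(\|w-\hat a_l\|/r)=1$, so $c_{l+1}\ge2$ while $y_{l+1}<1/4$. This contradicts (12). Hence $l=M$ and $y_M>1/2$. ∎

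We also need the following published inequality.

**Lemma 14** (Bobkov and Chistyakov [27]). *If $m$ independent random vectors in $\mathbb R^D$ have densities bounded by $H$, their sum has a density bounded by $(e/m)^{D/2}H$.*

*Proof of Theorem 8.* Let $M=\lfloor\Delta/(128C_2^2\delta\alpha)\rfloor$, which is at least 1 for small $c$. Let $q=C_3\sqrt n\,\alpha/G$ for a large absolute constant $C_3$, so that $q\le1$ for small $c$. Divide the nodes into groups $A$ and $B$ of sizes $n_A=\lceil n/2\rceil$ and $n_B=\lfloor n/2\rfloor$.

Draw each $u_j$ uniformly from $\{\pm d_1^{-1/2}\}^{d_1}$. For $i\in A$, draw shares $a^{(i)}=(a_0^{(i)},\dots,a_{M-1}^{(i)})$, each uniformly from the ball of radius $1/4$ in $\mathbb R^{d_2}$. All these draws are independent. The keys are $a=n_A^{-1/2}\sum_{i\in A}a^{(i)}$. With $\xi\sim\mathrm{Bernoulli}(q)$, the sample losses are

$$\Phi_0+\frac{\xi}{q}\,\frac{n}{\sqrt{n_A}}\,\Psi_{a^{(i)}}\quad(i\in A),\qquad \Phi_0+\frac n{n_B}\,\Gamma\quad(i\in B).$$

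Their expectations average to $\Phi$. Rescale each loss $F$ to $128C_2\alpha\delta\,F(x/(16C_2\delta))$. The sample gradients then have norm $O(\alpha\sqrt M+\alpha\sqrt n/q)$, which is at most $G$ by our hypotheses. This bound does not depend on the location of the $\hat a_j$. We describe queries in unscaled coordinates below.

The diagonal terms of $\|a_j\|^2$ sum to at most $1/16$. The cross terms have mean zero and total variance at most $1/(128d_2)$. By Chebyshev's inequality, all $\|a_j\|\le1/2$ except with probability $M/d_2$. On this event Lemma 13 applies and the gap is at most $\Delta$. Moreover, at a point with $y_M\le1/2$, the scaled gradient has norm at least $2\alpha$ and varies by at most $\alpha/2$ within distance $\delta$. A successful output must therefore have $y_M>1/2$.

*Step 1: every key must be found.* Say that direction $j$ is *hit* if some query or the output has $y_j>1/8$. Say that key $j$ is *found* if a node of $B$ queries a point with $\|w-\hat a_j\|<3r$.

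Compare the execution with one in which $u_j$ is replaced by $0$, using the same other randomness. They agree until direction $j$ is hit or key $j-1$ is found. The modified execution is independent of $u_j$, so Hoeffding's inequality gives

$$\mathbb P[\text{direction }j\text{ is hit, key }j-1\text{ is not found}]\le(nQ+1)e^{-d_1/128}.$$

Next let $1\le j<M$. If direction $j$ is never hit, then $\pi_j$ vanishes near every query. The execution then equals the one with the $j$th terms of all $\Psi_{a^{(i)}}$ and of $\Gamma$ deleted, which is independent of $a_j$. By Lemma 14, $a_j$ lies in a given ball of radius $4r$ with probability at most $(16\sqrt e\,r)^{d_2}$. Thus

$$\mathbb P[\text{key }j\text{ is found, direction }j\text{ is not hit}]\le nQ\,2^{-d_2}.$$

Success requires direction $M$ to be hit. Going down the chain and using the hypothesis on $d$, we conclude that all $M$ keys are found with probability at least $1/2$.

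*Step 2: privacy prevents this.* Put $D=Md_2$ and suppose that $40Kq\varepsilon\le D$. Call a node of $A$ *light* if at most $40Kq$ of its samples have $\xi=1$. By two applications of Markov's inequality, at least half of $A$ is light except with probability $1/20$. Fix Bernoulli variables for which this holds. Also fix the $u_j$, the graphs, the seed, and the randomness of $B$.

Order the queries of $B$ chronologically, breaking ties in a fixed way. An *advice string* names, for each $j$, one query and one of the at most $7^{d_2}$ points of the separated set within $3r$ of its $w$-coordinate. There are at most $(nQ\,7^{d_2})^M$ such strings.

Given a string, simulate $B$ without the keys. Omit the $j$th term of $\Gamma$ before the named query. From that query on, use the named point $\tilde a_j$ in place of $\hat a_j$. Set $\tilde a_j=0$ if the name is invalid. Whenever the real execution finds all keys, the string naming the first discoveries reproduces that execution and gives $\tilde a=\hat a$.

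Fix one string, and let $\Pi$ be the list of all messages of $A$ in the simulated execution. The guess $\tilde a$ is a function of $\Pi$. Given $\Pi$, the vectors $a^{(i)}$ remain independent, because each message depends only on earlier messages and on one node's data and private randomness.

Changing the shares of a light node changes at most $40Kq$ of its samples. By Definition 1 and group privacy, the law of $\Pi$ changes by a factor at most $e^D$. The conditional density of that node's shares given $\Pi$ is therefore at most $e^D\Omega^{-M}$, where $\Omega$ is the volume of the ball of radius $1/4$.

Apply Lemma 14 to the light nodes. Adding the other independent shares cannot increase the maximum density. Hence the conditional density of $a$ is at most $(2e)^{D/2}e^D\Omega^{-M}$, and

$$\mathbb P\big[\|a_j-\tilde a_j\|\le r\text{ for all }j\big]\le\big(4e\sqrt{2e}\,r\big)^D\le(26r)^D.$$

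A union bound over the advice strings shows that all keys are found with probability at most

$$\frac1{20}+(nQ)^M(182r)^D\le\frac1{20}+\big(nQ\,2^{-d_2}\big)^M<\frac12.$$

This contradicts Step 1. Therefore $K>Md_2/(40q\varepsilon)$, which is the stated bound. ∎

## 7. Conclusion

Private decentralized SGD in dynamic networks keeps its nonprivate leading term, with linear speedup, for every privacy budget and without smoothness. The additional cost of $\varepsilon$-DP is $\Delta Gd/(\sqrt n\,\varepsilon\delta\alpha^2)$ up to logarithms, and this is optimal in high dimension.

We do not claim that the network term in (7) is optimal, and we have no matching lower bound for approximate DP. The results are theoretical, and the algorithm has not been tested experimentally.
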